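# Registering Point Clouds at the Root-$n$ Rate Via Seven Random Gaussian Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matching Gaussian kernel moments is a correspondence-free way to register sparse and noisy point clouds. Li, Zhang, Wang, Yang and Chen state that it is consistent whenever the kernel centers are not coplanar. We show that this condition is insufficient, and we replace the statement by a finite-sample theorem for the same estimator. Suppose each cloud has at least $n$ i.i.d. points, a fraction $\omega$ of them are replaced by outliers, and the translation lies in a known ball. With seven centers drawn uniformly from a cube, every global minimizer has, with high probability, pose error at most $C\gamma^{-a}(n^{-1/2}+\omega)$ modulo the symmetries of the scene. Here $\gamma$ is an asymmetry margin that is positive for every scene, while $C$ and $a$ do not depend on the scene. The exponent $a$ approaches $1$ as centers are added, and $O(\log^7(e/\gamma))$ centers attain the minimax order. Seven cannot be lowered for random centers: for every scene with finitely many symmetries, almost every choice of at most six centers produces false global minimizers in a sufficiently large search domain.

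## 1. Introduction

Point cloud registration estimates the rigid motion between two scans of a scene, and it is a basic step in odometry and mapping. Scans from 4D millimeter wave radars are sparse and noisy, so a point of one scan seldom has a counterpart in the other. This is a difficulty for methods that pair points, such as Iterative Closest Point [2].

Distribution-level methods avoid the pairing. Kernel correlation [3] and Gaussian mixture registration [4] compare smoothed clouds, and MMD-Reg [5] compares random Fourier features. Li et al. [1] apply the Generalized Method of Moments [6] to Gaussian kernels with $\kappa$ centers. Their Theorem 1 asserts consistency whenever the centers are not coplanar. However, its proof passes from the equality of two integrals to the almost sure equality of the integrands. This step is invalid, and Section 4 shows that the claimed uniqueness fails even for scenes without symmetry.

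Analytic geometry offers a qualitative repair. An identifiable analytic model with $D$ parameters is identified by $2D+1$ generic measurements, and $D+1$ suffice for one fixed true parameter. This principle is due to Sontag; see [7], the finite witness theorem [8], and [9, Corollary 2.7]. Wieck-Sosa and Shalizi [10] use it to prove consistency of random feature matching. Since $\dim\mathrm{SE}(3)=6$, it already points to seven centers. However, it gives no error bound, and [9] lists stability with deterministic constants as an open question.

Stability has been obtained in other settings. There are Hölder and Lipschitz estimates for finite-dimensional inverse problems [11, 12, 13] and pointwise Hölder inverses for typical linear projections [14]. Compressive learning [15] gives explicit bounds when the number of features is large enough for concentration. In registration, however, the scene is an unknown, infinite-dimensional parameter, and seven measurements do not concentrate. We know of no earlier error bound for a fixed number of Gaussian centers that is uniform over scenes.

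This paper makes three contributions.

- **A finite-sample guarantee for every scene.** With $\kappa\ge7$ random centers, the pose error modulo symmetry is at most $C\gamma^{-a}(n^{-1/2}+\omega)$ with high probability (Theorem 1). Any $a>\kappa/(\kappa-6)$ is allowed for scenes in a fixed ball, and any $a>(\kappa+6)/(\kappa-6)$ for arbitrary scenes. We also bound the misalignment of the two distributions with no reference to $\gamma$.
- **Guarantees for larger sets of centers.** Polylogarithmically many random centers give the exponent $a=1$ (Theorem 2). For isotropic kernels, using every target point as a center is consistent modulo symmetry for every scene, in the absence of outliers (Theorem 3).
- **Lower bounds.** No fixed set of centers identifies the pose of all asymmetric scenes (Proposition 1). In a large search domain, six generic centers fail for every scene with finitely many symmetries (Theorem 4). For small $\gamma$, no estimator improves on the order $\min\{1,\gamma^{-1}(n^{-1/2}+\omega)\}$ (Theorem 5).

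## 2. Problem formulation

A *scene* is a Borel probability measure $\mu$ on $\mathbb R^3$. A rigid motion $\theta=(R,t)\in\mathrm{SE}(3)$ acts on points by $\theta x=Rx+t$ and on measures by push-forward. For a fixed $\eta>0$, put
$$|\theta-\theta'|^2=\|R-R'\|_F^2+|t-t'|^2,\qquad \mathscr B(\eta)=\{\theta:|t|^2\le\eta\}.$$
The true motion is $\theta_0\in\mathscr B(\eta)$, and the source distribution is $\nu=\theta_0^{-1}\mu$.

We draw independent points $x_1,\dots,x_N\sim\nu$ and $y_1,\dots,y_M\sim\mu$. An adversary may then replace at most a fraction $\omega$ of each cloud; the model of [1] is the case $\omega=0$. We keep the notation $x_i,y_j$ for the observed points and set
$$n=\min(M,N),\qquad \zeta=n^{-1/2}+\omega .$$

Let $\phi(x)=\exp(-x^\top\Sigma^{-1}x)$, with $\Sigma$ positive definite. For centers $c_1,\dots,c_\kappa$, the loss of [1] is
$$\mathcal L_{M,N}(\theta)=\sum_{k=1}^\kappa\Big[\frac1N\sum_{i=1}^N\phi(\theta x_i-c_k)-\frac1M\sum_{j=1}^M\phi(y_j-c_k)\Big]^2 .$$
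We call $\hat\theta\in\mathscr B(\eta)$ *admissible* if $\mathcal L_{M,N}(\hat\theta)\le\mathcal L_{M,N}(\theta_0)$. Every global minimizer over $\mathscr B(\eta)$ is admissible.

The data cannot distinguish the elements of
$$\Theta_0=\{\theta:\theta\nu=\mu\}=\theta_0H,\qquad H=\{g\in\mathrm{SE}(3):g\nu=\nu\}.$$
Hence we measure the pose error by $\operatorname{dist}(\hat\theta,\Theta_0)$. For a scene without symmetry this is $|\hat\theta-\theta_0|$.

Fix a closed cube $Q\subset\mathbb R^3$ with uniform probability measure $\pi$. *Random centers* are i.i.d. with law $\pi$. Define
$$m_\theta(c)=\int\phi(\theta x-c)\,\nu(dx),\qquad h_\theta=m_\theta-m_{\theta_0},\qquad \Delta(\theta)=\|h_\theta\|_{L^2(\pi)} .$$
Thus $\Delta(\theta)\le1$ is the misalignment that a continuum of centers would see. The *margin* is
$$\gamma=\min\Big\{1,\ \inf_{\theta\in\mathscr B(\eta)\setminus\Theta_0}\frac{\Delta(\theta)}{\operatorname{dist}(\theta,\Theta_0)}\Big\}.$$
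It is small, for instance, when the scene is nearly but not exactly symmetric.

We treat two classes of scenes together. The index $q=1$ refers to scenes supported in $\{|y|\le r\}$, and $q=2$ to all scenes. Unless stated otherwise, constants may depend on $\Sigma,\eta,Q$, on $r$ when $q=1$, and on the parameters $\kappa,a,\delta$ of a statement. They do not depend on $\mu,\theta_0,M,N$ or $\omega$.

## 3. Error bounds for moment-based registration

We first establish the analytic properties of the moments. Next, we show that seven random centers detect every substantial misalignment. We then derive the main theorem, and finally consider two other ways to place the centers.

### 3.1 The generalized moments and their polynomial approximations

The Gaussian dominates every polynomial in $x$. Hence $m_\theta(c)$ is smooth in $(\theta,c)$, and it and its $\theta$-derivatives are entire in $c$.

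We use the following fact. If a tempered distribution $S$ satisfies $\phi*S=0$ on $Q$, then $S=0$. Indeed, $\phi*S$ is entire and so vanishes everywhere, while the Fourier transform of $\phi$ has no zeros.

**Lemma 1.** *The following hold for every scene.*

1. *Let $\theta_*\in\Theta_0$ and $X\in\mathfrak{se}(3)$. If $\frac{d}{ds}\big|_{s=0}m_{\theta_*\exp(sX)}$ vanishes on $Q$, then $X$ lies in the Lie algebra $\mathfrak h$ of the closed subgroup $H$.*
2. *The margin $\gamma$ is positive.*
3. *There are $K\ge1$ and $\eta'\ge\eta$, depending only on $\eta$, such that each $\theta\in\mathscr B(\eta)$ has a representative $\theta'\in\mathscr B(\eta')$ with*
$$h_{\theta'}=h_\theta,\qquad \operatorname{dist}(\theta,\Theta_0)\le K|\theta'-\theta_0|,\qquad \Delta(\theta')\ge\frac\gamma K|\theta'-\theta_0|. \tag{1}$$

*Proof.* Part 1. Let $V$ be the affine vector field that generates $g_s=\theta_*\exp(sX)\theta_*^{-1}$. The derivative in the statement is $-\phi*\operatorname{div}(V\mu)$, so $\operatorname{div}(V\mu)=0$. For $\psi\in C_c^\infty(\mathbb R^3)$ this gives
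$$\frac d{ds}\int\psi\circ g_s\,d\mu=\int V\cdot\nabla(\psi\circ g_s)\,d\mu=0 .$$
Hence $g_s\mu=\mu$, that is, $\exp(sX)\in H$ for all $s$.

Part 2. Suppose $\theta_j\in\mathscr B(\eta)\setminus\Theta_0$ and $\Delta(\theta_j)/\operatorname{dist}(\theta_j,\Theta_0)\to0$. Along a subsequence, $\theta_j\to\theta_*$ with $\Delta(\theta_*)=0$. The fact above gives $\theta_*\in\Theta_0$.

Choose a linear complement $\mathfrak m$ of $\mathfrak h$. By the inverse function theorem, for large $j$ we have $\theta_j=\theta_*\exp(X_j)g_j$, where $0\ne X_j\in\mathfrak m$, $g_j\in H$, $X_j\to0$ and $g_j\to\mathrm{id}$. Then $\operatorname{dist}(\theta_j,\Theta_0)\le|\theta_j-\theta_*g_j|=O(|X_j|)$, and so
$$\Delta(\theta_*\exp X_j)=\Delta(\theta_j)=o(|X_j|).$$
A limit point of $X_j/|X_j|$ is therefore a unit vector of $\mathfrak m$ that satisfies the hypothesis of part 1. This is a contradiction.

Part 3. Let $\theta_0g$, with $g\in H$, be a point of $\Theta_0$ nearest to $\theta$. Since $|\theta-\theta_0g|\le|\theta-\theta_0|$, the $4\times4$ homogeneous matrices of $g$ and $g^{-1}$ are bounded in terms of $\eta$. Put $\theta'=\theta g^{-1}$. Then $\theta'\nu=\theta\nu$ and $\theta'-\theta_0=(\theta-\theta_0g)g^{-1}$. Thus $|\theta'-\theta_0|$ and $\operatorname{dist}(\theta,\Theta_0)$ agree up to a factor $K$, and (1) follows. ∎

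To obtain both error bounds at once, let $w$ denote either of the weights
$$w(\theta)=1\qquad\text{or}\qquad w(\theta)=|\theta-\theta_0| .$$
In both cases $w^2$ is a polynomial in the twelve entries of $\theta$.

**Lemma 2.** *There are constants $B$ and $C$ with the following properties.*

1. *The entire function $F_\theta(c)=e^{c^\top\Sigma^{-1}c}h_\theta(c)$ satisfies $|F_\theta(c)|\le w(\theta)\,e^{B(1+|c|^q)}$ for all $\theta\in\mathscr B(\eta)$ and $c\in\mathbb C^3$.*
2. *For $0<\tau\le1/e$ there is a real polynomial $P(\theta,c)$ of degree at most $C\log(1/\tau)$ such that $|h_\theta(c)-P(\theta,c)|\le\tau w(\theta)$ on $\mathscr B(\eta)\times Q$.*

*Proof.* Join $\theta_0$ to $\theta$ by a shortest geodesic in $R$ and a segment in $t$. This path stays in $\mathscr B(\eta)$ and has length at most $Cw(\theta)$. We traverse it at unit speed. Then $y=\theta x$ has speed at most $1+|x|\le C(1+|y|)$.

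Part 1. With $k(y,c)=\exp(2c^\top\Sigma^{-1}y-y^\top\Sigma^{-1}y)$, we have
$$F_\theta(c)=\int[k(\theta x,c)-k(\theta_0x,c)]\,\nu(dx).$$
Moreover,
$$(1+|y|)\,|\nabla_yk|\le C(1+|y|)(|c|+|y|)\,e^{C|c||y|-|y|^2/C}.$$
The right side is at most $e^{C(1+|c|^2)}$ for all $y$. It is at most $e^{C(1+|c|)}$ for $|y|\le r+2\sqrt\eta$, which covers the case $q=1$. Integration along the path proves the claim.

Part 2. Put $u_\theta=(\theta x-c)^\top\Sigma^{-1}(\theta x-c)$. For $c\in Q$, along the path,
$$|x|^2/C-C\le u_\theta\le C(1+|x|^2),\qquad|\dot u_\theta|\le C(1+|x|^2).$$
Let $\lambda=\log(1/\tau)\ge1$ and $T_\ell(u)=\sum_{j\le\ell}(-u)^j/j!$. For $K_1\ge1$, define
$$P(\theta,c)=\int_{|x|^2\le K_1\lambda}[T_\ell(u_\theta)-T_\ell(u_{\theta_0})]\,\nu(dx).$$
The difference $h_\theta(c)-P(\theta,c)$ vanishes at $\theta_0$. Since $|e^{-u}-T_{\ell-1}(u)|\le u^\ell/\ell!$ for $u\ge0$, its derivative along the path has modulus at most
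$$Ce^{-K_1\lambda/C}+\frac{(CK_1\lambda)^{\ell+1}}{\ell!}.$$
Choose $K_1$ large, and then $\ell=\lceil K_2\lambda\rceil$ with $K_2$ large. This makes the bound an arbitrarily small fixed multiple of $\tau$. Integration along the path finishes the proof. ∎

### 3.2 Random center design

We need two estimates. The first bounds the chance that one center misses a given misalignment. It is a Remez-type inequality, proved by the classical minimum modulus method for entire functions [16].

**Lemma 3.** *Fix $B>0$ and $q'>q$. There are $\varepsilon_0>0$ and $C$, depending only on $B,q,q',Q$, with the following property. Let $0<\varepsilon\le\varepsilon_0$, and put*
$$L=\log(1/\varepsilon),\qquad p=\lceil q'L/\log L\rceil.$$
*If $F$ is entire on $\mathbb C^3$, $|F(c)|\le e^{B(1+|c|^q)}$ and $\max_Q|F|\ge\varepsilon/2$, then*
$$\pi\{|F|\le s\varepsilon\}\le Cs^{1/p}\qquad\text{for all }s>0 .$$

*Proof.* Let $d=\operatorname{diam}Q$, and pick $c_*\in Q$ with $|F(c_*)|\ge\varepsilon/2$. For a real unit vector $v$, put $G(z)=F(c_*+zv)$. Set
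$$\Lambda=(L/\log L)^{1/q},\qquad\Lambda'=\log L.$$
For small $\varepsilon$ we have $2d<\Lambda'<\Lambda$. On $|z|\le\Lambda$ we have $|G|\le A$, where $\log A=O(L/\log L)$. Hence $L':=\log(2A/\varepsilon)=(1+o(1))L$, uniformly in $F$ and $v$.

Let $z_1,\dots,z_J$ be the zeros of $G$ in $|z|<\Lambda'$, with multiplicity, and write
$$G=U\prod_{j\le J}b_j,\qquad b_j(z)=\frac{\Lambda(z-z_j)}{\Lambda^2-\bar z_jz}.$$
The maximum principle gives $|U|\le A$ on $|z|\le\Lambda$. Thus $\varepsilon/2\le|G(0)|\le A(\Lambda'/\Lambda)^J$, and
$$J\le\frac{L'}{\log(\Lambda/\Lambda')}=(q+o(1))\frac L{\log L}\le p .$$

The function $\log(A/|U|)$ is harmonic and nonnegative on $|z|<\Lambda'$. At $0$ it is at most $L'$, because $|U(0)|\ge|G(0)|$. For $x\in[0,d]$, Harnack's inequality gives
$$\log\frac{|U(0)|}{|U(x)|}\le\frac{2d}{\Lambda'-d}\,L'\le Cp .$$

Let $a_j$ be the point of $[0,d]$ nearest to $z_j$. Considering $|z_j|\ge2d$ and $|z_j|<2d$ separately, we find
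$$\frac{|b_j(x)|}{|b_j(0)|}\ge\frac12\Big|1-\frac x{z_j}\Big|\ge\frac{|x-a_j|}{4d}.$$
Put $a_j=0$ for $J<j\le p$. Each factor $|x-a_j|/(4d)$ is at most $1$, so
$$|G(x)|\ge\varepsilon\,C^{-p}\prod_{j\le p}|x-a_j|\qquad(0\le x\le d).$$

By Pólya's theorem [17], a monic polynomial of degree $p$ has modulus at most $b^p$ on a subset of $\mathbb R$ of length at most $4b$. Hence $\{x\in[0,d]:|G(x)|\le s\varepsilon\}$ has length at most $Cs^{1/p}$. Integration in polar coordinates about $c_*$ proves the lemma. ∎

At the scales we need, Lemma 3 gives only a negative power of $\log(1/\varepsilon)$. This is too weak for a union bound over an $\varepsilon$-net of poses. The second estimate replaces the net by a polylogarithmic number of candidate poses, each determined by at most six centers. The remaining centers then test these candidates. This combines the idea of sample compression [18] with a standard device for semialgebraic sets [19, Chapter 13].

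**Lemma 4.** *Let $\kappa\ge7$. Let $\mathcal A\subset\mathrm{SE}(3)$ be defined by three non-strict polynomial inequalities, let $W(\theta)$ be a polynomial that is positive on $\mathcal A$, and let $P(\theta,c)$ be a polynomial. Assume that all degrees are at most $\ell\ge1$, and that*
$$\pi\{c:P(\theta,c)^2\le4W(\theta)\}\le\rho\le1\qquad\text{for every }\theta\in\mathcal A .$$
*Then, for random centers and a constant $C_\kappa$ depending only on $\kappa$,*
$$\mathbb P\big(\exists\,\theta\in\mathcal A:\ P(\theta,c_k)^2\le W(\theta)\text{ for all }k\big)\le C_\kappa\,\ell^6\rho^{\kappa-6}.$$

*Proof.* The unit quaternions $(1-|u|^2,2u)/(1+|u|^2)$, with $u\in\mathbb R^3$, represent all rotations. This gives a rational map from $\mathbb R^6$ onto $\mathrm{SE}(3)$, through which we regard $\theta$ as a function of $z=(u,t)$.

Draw auxiliary independent thresholds $\xi_1,\dots,\xi_\kappa$, uniform on $[1,4]$. Let $S\subset\mathbb R^6$ be defined by the three inequalities of $\mathcal A$ and by
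$$P(\theta,c_k)^2\le\xi_kW(\theta),\qquad k=1,\dots,\kappa .$$
After multiplication by powers of $1+|u|^2$, these are $\kappa+3$ polynomial inequalities $f_i(z)\ge0$ of degree at most $10\ell$. It suffices to bound $\mathbb P(S\ne\emptyset)$.

Call $\{i:f_i(z)=0\}$ the active set of $z$. Let $\mathcal E_I$ be the event that some point of $S$ has active set $I$ and no point of $S$ has an active set strictly containing $I$. These $2^{\kappa+3}$ events cover $\{S\neq\emptyset\}$. They are semialgebraic by the Tarski–Seidenberg theorem, and hence measurable.

Put $Z_I=\{z:f_i(z)=0\text{ for all }i\in I\}$. We claim that on $\mathcal E_I$ a whole connected component of $Z_I$ lies in $S$. Take a component $Z$ that meets $S$. The set $Z\cap S$ is closed in $Z$. At each of its points the inequalities outside $I$ are strict, by maximality of $I$. So $Z\cap S$ is also open in $Z$, and the claim follows.

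Let $J$ be the set of indices $k$ whose center constraint belongs to $I$. There are two cases.

- Suppose $|J|\ge7$, and condition on the centers. On $\mathcal E_I$, the vector $(\xi_k)_{k\in J}$ lies in the image of the smooth map $z\mapsto(P(\theta,c_k)^2/W(\theta))_{k\in J}$, defined on the open set $\{W>0\}\subset\mathbb R^6$. This image is Lebesgue null, so $\mathbb P(\mathcal E_I)=0$.
- Suppose $|J|\le6$, and condition on $(c_k,\xi_k)_{k\in J}$. This fixes $Z_I$. By Milnor's theorem [20], a real algebraic subset of $\mathbb R^6$ defined by polynomials of degree at most $D$ has at most $D(2D-1)^5$ components. Choose one point in each component of $Z_I$ whose poses all lie in $\mathcal A$. There are at most $C\ell^6$ chosen points. On $\mathcal E_I$, one of them satisfies $P(\theta,c_k)^2\le4W(\theta)$ for all $k\notin J$. For each chosen point, this has conditional probability at most $\rho^{\kappa-|J|}\le\rho^{\kappa-6}$.

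Summing over $I$ proves the lemma. ∎

**Lemma 5.** *Let $\kappa\ge7$, $a>1+6q/(\kappa-6)$ and $0<\delta<1$. There is a constant $\varepsilon_1\in(0,1]$ with the following property. For every scene in class $q$, either weight $w$, and every $\varepsilon\in(0,\varepsilon_1]$, with probability at least $1-\delta$ over the random centers, all $\theta\in\mathscr B(\eta)$ satisfy*
$$\Delta(\theta)\ge\varepsilon w(\theta)\quad\Longrightarrow\quad\max_k|h_\theta(c_k)|\ge\varepsilon^aw(\theta). \tag{2}$$

*Proof.* Choose $q'>q$ with $(a-1)(\kappa-6)>6q'$. Put $\tau=\varepsilon^a$ and $L=\log(1/\varepsilon)$. We may assume $\tau\le\varepsilon/4$. Take $P$ from Lemma 2, and for $\beta>0$ define
$$W=4\tau^2w^2,\qquad\mathcal A_\beta=\Big\{\theta:\ |t|^2\le\eta,\ \ w^2\ge\beta,\ \ \int P(\theta,c)^2\,\pi(dc)\ge\tfrac9{16}\varepsilon^2w^2\Big\}.$$
All degrees are $O(L)$. If $\theta$ violates (2), then $w(\theta)>0$, so $\theta\in\mathcal A_\beta$ for small $\beta$. Moreover, $P(\theta,c_k)^2\le W(\theta)$ for all $k$.

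Now let $\theta$ be any element of $\mathcal A_\beta$. Then $\Delta(\theta)\ge\varepsilon w(\theta)/2$. On $Q$ we have $|h_\theta|\le|F_\theta|\le C|h_\theta|$, so Lemma 3 applies to $F=F_\theta/w(\theta)$. If $c\in Q$ and $P(\theta,c)^2\le4W(\theta)$, then $|h_\theta(c)|\le5\tau w(\theta)$, and so $|F(c)|\le C\varepsilon^a$. For small $\varepsilon$, the hypothesis of Lemma 4 therefore holds with
$$\rho=C\varepsilon^{(a-1)/p}=L^{-(a-1)/q'+o(1)} .$$

The resulting bound does not depend on $\beta$, and the sets $\mathcal A_\beta$ increase as $\beta\downarrow0$. Hence (2) fails with probability at most
$$C\,L^{\,6-(\kappa-6)(a-1)/q'+o(1)} .$$
This tends to $0$ as $\varepsilon\to0$, uniformly over the scenes and over $\theta_0$. ∎

### 3.3 Transformation estimation

It remains to control the sampling error. Write $\|f\|_\kappa^2=\kappa^{-1}\sum_kf(c_k)^2$, and let
$$E=\sup_{\theta,c}\Big|\frac1N\sum_i\phi(\theta x_i-c)-m_\theta(c)\Big|+\sup_c\Big|\frac1M\sum_j\phi(y_j-c)-m_{\theta_0}(c)\Big|,$$
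where the suprema range over $\mathrm{SE}(3)$ and $\mathbb R^3$.

**Lemma 6.** *With probability at least $1-\delta$ we have $E\le C_\delta\zeta$, where $C_\delta$ depends only on $\delta$. For any centers, even data-dependent ones, every admissible $\hat\theta$ satisfies*
$$\|h_{\hat\theta}\|_\kappa\le2E. \tag{3}$$

*Proof.* We have $\phi(\theta x-c)=\int_0^1\mathbf 1\{\phi(\theta x-c)>s\}\,ds$, and the sets in this integral are ellipsoids in $x$. Ellipsoids in $\mathbb R^3$ form a class of finite VC dimension. For such a class, the expected uniform deviation of an empirical measure of at least $n$ points is at most $Cn^{-1/2}$ [21, Theorem 8.3.23]. The outliers change each average by at most $\omega$, so Markov's inequality gives the first claim.

For the second claim, the triangle inequality and $h_{\theta_0}=0$ give
$$\|h_{\hat\theta}\|_\kappa\le\sqrt{\mathcal L_{M,N}(\hat\theta)/\kappa}+E\le\sqrt{\mathcal L_{M,N}(\theta_0)/\kappa}+E\le2E.\qquad∎$$

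The main theorem now follows.

**Theorem 1 (Finite-sample accuracy of the estimator).** *Use $\kappa\ge7$ random centers, and let $0<\delta<1$. Fix*
$$a>\frac\kappa{\kappa-6}\ \text{ for scenes supported in }\{|y|\le r\},\qquad\text{or}\qquad a>\frac{\kappa+6}{\kappa-6}\ \text{ for arbitrary scenes}.$$
*There is a constant $C$, independent of $\mu,\theta_0,M,N,\omega$, such that with probability at least $1-\delta$ every admissible $\hat\theta$ satisfies*
$$\operatorname{dist}(\hat\theta,\Theta_0)\le C\gamma^{-a}\,(n^{-1/2}+\omega), \tag{4}$$
$$\Delta(\hat\theta)\le C\,(n^{-1/2}+\omega)^{1/a}. \tag{5}$$
*Moreover, let $\omega=0$. For every scene and Lebesgue almost every fixed choice of $\kappa\ge7$ centers in $\mathbb R^3$, we have $\operatorname{dist}(\hat\theta,\Theta_0)=O_p(n^{-1/2})$.*

*Proof.* The two conditions on $a$ are the cases $q=1,2$ of the condition in Lemma 5. We use three events, each of probability at least $1-\delta/3$.

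First, by Lemma 6, every admissible $\hat\theta$ satisfies
$$\max_k|h_{\hat\theta}(c_k)|\le2\sqrt\kappa\,E\le C_1\zeta. \tag{6}$$

Second, apply Lemma 5 on $\mathscr B(\eta')$ with $w(\theta)=|\theta-\theta_0|$ and $\varepsilon=\varepsilon_1\gamma/K$. By (1), the representative $\theta'$ of every $\theta\in\mathscr B(\eta)$ satisfies the premise of (2). Therefore
$$\operatorname{dist}(\theta,\Theta_0)\le K|\theta'-\theta_0|\le K\Big(\frac K{\varepsilon_1\gamma}\Big)^a\max_k|h_\theta(c_k)|\qquad\text{for all }\theta\in\mathscr B(\eta). \tag{7}$$
Together with (6), this proves (4).

Third, put $\varepsilon=(2C_1\zeta)^{1/a}$. If $\varepsilon\le\varepsilon_1$, apply Lemma 5 with $w=1$. Then (2) and (6) force $\Delta(\hat\theta)<\varepsilon$. If $\varepsilon>\varepsilon_1$, then $\Delta(\hat\theta)\le1<\varepsilon/\varepsilon_1$. This proves (5).

Finally, (7) involves only the centers, and $\gamma>0$ by Lemma 1. Letting $\delta\to0$ shows that almost every tuple in $Q^\kappa$ satisfies (7) with some finite constant. Exhausting $\mathbb R^3$ by cubes and applying Lemma 6 proves the last claim. ∎

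The bound (5) requires no margin. For scenes in a fixed ball and $\omega=0$, it gives the uniform rate $n^{-b}$ for every $b<\frac12-\frac3\kappa$, however close the scene is to a symmetric one.

The proof does not need the centers to be independent of the data. Suppose $\omega=0$ and $\mu\le A\pi$ for a constant $A$. Then the law of $(y_1,\dots,y_\kappa)$ is at most $A^\kappa\pi^{\otimes\kappa}$. So (4) and (5) hold with these target points as centers, and $C$ then depends also on $A$.

### 3.4 Other choices of centers

#### 3.4.1 Polylogarithmically many centers

With more centers, the least squares stability argument of Cohen, Davenport and Leviatan [22] can replace Lemma 5.

**Theorem 2.** *There is $C=C(\Sigma,\eta,Q,\delta)$ such that, for every scene and $\kappa\ge C\log^7(e/\gamma)$ random centers, with probability at least $1-\delta$ every admissible $\hat\theta$ satisfies*
$$\operatorname{dist}(\hat\theta,\Theta_0)\le C\gamma^{-1}(n^{-1/2}+\omega).$$

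*Proof.* Apply Lemma 2 on $\mathscr B(\eta')$ with $w(\theta)=|\theta-\theta_0|$ and $\tau=\gamma/(10K)$. The polynomial $P$ has degree $\ell\le C\log(e/\gamma)$.

Consider the $(\ell+1)^3$ tensor Legendre polynomials of degree at most $\ell$ in each coordinate, orthonormal in $L^2(\pi)$. Their squares sum to at most $(\ell+1)^6$ on $Q$. By the matrix Chernoff inequality [23], their empirical Gram matrix has an eigenvalue below $1/2$ with probability at most
$$(\ell+1)^3\exp\Big(-\frac\kappa{8(\ell+1)^6}\Big)\le\frac\delta2 .$$
Outside this event, $\|P(\theta,\cdot)\|_\kappa\ge\|P(\theta,\cdot)\|_{L^2(\pi)}/\sqrt2$ for all $\theta$. For the representative $\theta'$ of $\hat\theta$, (1) and (3) then give
$$2E\ge\|h_{\theta'}\|_\kappa\ge\frac{\Delta(\theta')}{\sqrt2}-2\tau w(\theta')\ge\frac{\gamma}{2K}w(\theta')\ge\frac\gamma{2K^2}\operatorname{dist}(\hat\theta,\Theta_0).$$
Lemma 6 completes the proof. ∎

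#### 3.4.2 Centers at the target points

For sparse clouds, Li et al. use the observed points as centers. If the scene lies on a surface, these centers are confined to a null set, and Theorem 1 does not apply. For isotropic kernels we use instead the rigid invariance of the kernel self-correlation, an observation that also underlies [3, 4].

**Theorem 3.** *Let $\Sigma=\sigma^2I$, and take all $M$ observed target points as centers. For every scene, with probability at least $1-\delta$ every admissible $\hat\theta$ satisfies*
$$\gamma\operatorname{dist}(\hat\theta,\Theta_0)\le\Delta(\hat\theta)\le C\,(n^{-1/2}+\omega)^{1/2},$$
*where $C$ depends only on $\delta$.*

*Proof.* The form $\langle\alpha,\beta\rangle=\iint\phi(x-y)\,\alpha(dx)\beta(dy)$ on finite signed measures is positive semidefinite and invariant under rigid motions. Hence $\langle\theta\nu,\theta\nu\rangle=\langle\mu,\mu\rangle$. By the Cauchy–Schwarz inequality, for every $c$,
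$$h_\theta(c)^2\le\langle\theta\nu-\mu,\theta\nu-\mu\rangle=-2\int h_\theta\,d\mu .$$

Let $\hat\mu$ be the empirical measure of the observed target cloud. By (3), $|\int h_{\hat\theta}\,d\hat\mu|\le2E$. By Fubini's theorem,
$$\Big|\int h_{\hat\theta}\,d(\hat\mu-\mu)\Big|=\Big|\int\phi*(\hat\mu-\mu)\,d(\hat\theta\nu-\mu)\Big|\le2E .$$
Thus $\Delta(\hat\theta)^2\le8E$, and Lemma 6 applies. ∎

## 4. Counterexamples and lower bounds

We now examine the placement of the centers, their number, and the size of the error.

### 4.1 Fixed centers

No condition on the centers alone can ensure identification, even after symmetric scenes are excluded.

**Proposition 1.** *For any centers $c_1,\dots,c_\kappa$ and any $\theta_0\in\mathscr B(\eta)$, there are a finitely supported scene without symmetry and $\theta\in\mathscr B(\eta)\setminus\{\theta_0\}$ such that $h_\theta(c_k)=0$ for all $k$.*

*Proof.* Let $g$ be the half-turn about the third axis, and let $z_i=(1,0,i)$ for $1\le i\le\kappa+1$. Choose a nonzero solution $(b_i)$ of the $\kappa$ equations
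$$\sum_ib_i\,[\phi(z_i-c_k)-\phi(gz_i-c_k)]=0 .$$
Take distinct positive numbers $p_i$ with sum $1/2$. Let $\mu$ give mass $p_i+sb_i$ to $z_i$ and mass $p_i-sb_i$ to $gz_i$.

For small $s>0$ all masses are positive, and masses in different pairs differ. A symmetry of $\mu$ therefore preserves each pair and fixes its midpoint. It also fixes $z_i$ whenever $b_i\ne0$. So it fixes three non-collinear points and is the identity.

By construction, $g\mu$ and $\mu$ have the same moments at all centers. Take $\theta=g\theta_0$. ∎

### 4.2 At most six centers

Six generic centers determine the pose locally when $H$ is finite. A topological obstruction nevertheless forces a false solution elsewhere.

**Theorem 4.** *Let $\omega=0$ and $\kappa\le6$. Fix $\theta_0$ and a scene with finite symmetry group. For Lebesgue almost every choice of centers, there are $\eta_0,d_0>0$, depending on the scene, $\theta_0$ and the centers, with the following property. For $\eta\ge\eta_0$, with probability tending to one as $M,N\to\infty$, some $\hat\theta\in\mathscr B(\eta)$ satisfies*
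$$\mathcal L_{M,N}(\hat\theta)=0\qquad\text{and}\qquad\operatorname{dist}(\hat\theta,\Theta_0)\ge d_0 .$$

*Proof.* Deleting centers preserves the zeros of the loss, so by Fubini's theorem we may take $\kappa=6$. Define
$$\Psi(\theta)=(h_\theta(c_k))_{k\le6}\in\mathbb R^6.$$
We use the Brouwer degree on the connected, oriented manifold $\mathrm{SE}(3)$, together with its additivity and homotopy invariance [24].

Since $\mathfrak h=0$, Lemma 1 shows that the six partial derivatives of $m_\theta$ at $\theta_0$ are linearly independent functions of $c$. Hence $\det D\Psi(\theta_0)$ is an analytic function of the centers that is not identically zero. It is nonzero almost everywhere, and we fix such centers.

For $g\in H$ we have $\Psi(\theta g)=\Psi(\theta)$. Right translations of a connected Lie group preserve orientation. Thus all points of $\Theta_0$ are nondegenerate zeros of $\Psi$ with the same sign. If $U$ is the open $d_0$-neighborhood of $\Theta_0$ and $d_0$ is small, then $\Psi$ has no other zero in $\overline U$, and
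$$\deg(\Psi,U,0)=\pm|H|\ne0 .$$

By dominated convergence, $m_\theta(c_1)\to0$ as $|t|\to\infty$, uniformly in $R$. Since $m_{\theta_0}(c_1)>0$, we can choose $O=\{|t|^2<\eta_0\}\supset\overline U$ with $\Psi_1<0$ on $\partial O$. Then $\Psi(\partial O)$ avoids the segment from $0$ to $(1,0,\dots,0)$. The latter endpoint is not a value of $\Psi$, because $\Psi_1<1$. Consequently $\deg(\Psi,O,0)=0$, and
$$\deg(\Psi,O\setminus\overline U,0)\ne0 .$$

Each coordinate of the empirical residual vector differs from that of $\Psi$ by at most $E$, and $E\to0$ in probability. With probability tending to one, the empirical residual therefore has the same nonzero degree on $O\setminus\overline U$. It then has a zero there. ∎

Almost every choice of four, five or six centers is non-coplanar. These choices satisfy the hypothesis of [1, Theorem 1], yet they admit global minimizers that stay away from the true motion.

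### 4.3 Arbitrary estimators

The last result applies Le Cam's two-point method to estimators that may use the full clouds.

**Theorem 5.** *There are $b_0,\gamma_0>0$, depending only on $\Sigma,\eta,Q,r$, with the following property. Let $M=N=n$, $0\le\omega\le1$ and $0<\gamma_*\le\gamma_0$. For every estimator $\tilde\theta$, there are a scene without symmetry in $\{|y|\le r\}$, a true motion with margin $\gamma\ge\gamma_*$, and an outlier mechanism such that*
$$\mathbb P\Big(|\tilde\theta-\theta_0|\ge b_0\min\big\{1,\gamma_*^{-1}(n^{-1/2}+\omega)\big\}\Big)\ge\frac38 .$$

*Proof.* Let $\mu_0$ be uniform on the ball of radius $r$, and let $\mathbf e_i$ be the coordinate vectors. For $0<v\le1$, put
$$\psi(y)=\frac14\Big[\frac{\mathbf e_1\cdot y}r+\Big(\frac{\mathbf e_2\cdot y}r\Big)^3\Big],\qquad\mu=(1+v\psi)\mu_0 .$$
This is a scene, because $\psi$ is odd and $|\psi|\le1/2$ on the ball.

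Write $\psi_R=\psi\circ R^{-1}$. In any norm on polynomials of degree at most three, $\|\psi_R-\psi\|$ is comparable to $\|R-I\|_F$. Indeed, the linear part controls $|R\mathbf e_1-\mathbf e_1|$. The cubic part controls $|R\mathbf e_2-\mathbf e_2|$, since $|u^{\otimes3}-u'^{\otimes3}|^2\ge\frac34|u-u'|^2$ for unit vectors. The third column of $R$ is the cross product of the first two.

We first bound the margin when $\theta_0=\mathrm{id}$. Uniformly on $Q$, Taylor's formula gives
$$h_\theta=\phi*\big[-t\cdot\nabla\mu_0+v(\psi_R-\psi)\mu_0\big]+O(|t|^2+v|t|).$$
Consider the linear map $(t,f)\mapsto\phi*[-t\cdot\nabla\mu_0+f\mu_0]\in L^2(\pi)$, where $f$ has degree at most three. It is injective: for $t\neq0$ the measure $t\cdot\nabla\mu_0$ is nonzero and carried by the sphere, whereas $f\mu_0$ is absolutely continuous. Its domain has finite dimension. Hence, for a small constant $t_*$ and $|t|,v\le t_*$,
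$$\Delta(\theta)\ge C^{-1}\big(|t|+v\|R-I\|_F\big).$$
For $t_*\le|t|\le\sqrt\eta$, compactness gives $\|\phi*(\theta\mu_0-\mu_0)\|_{L^2(\pi)}\ge C^{-1}$, and so $\Delta(\theta)\ge C^{-1}-Cv$.

Thus there is $b\in(0,1]$ such that $\Delta(\theta)\ge bv\,|\theta-\mathrm{id}|$ on $\mathscr B(\eta)$ whenever $v\le b$. The margin is then at least $bv$. The scene has no symmetry, since a symmetry would preserve the ball and so lie in $\mathscr B(\eta)$. The same margin holds for $\theta_0=(R_1,0)$, because right multiplication by a rotation preserves distances and $\mathscr B(\eta)$. Set $\gamma_0=b^2$ and $v=\gamma_*/b$.

We compare $\theta_0=\mathrm{id}$ with $\theta_0=(R_1,0)$, where
$$\alpha:=\|R_1-I\|_F=\min\big\{1,\ b_1\max(n^{-1/2},\omega)/v\big\}$$
and $b_1>0$ is a small constant. The target distributions agree. The source distributions satisfy $\chi^2(\nu_1,\nu_0)\le C(v\alpha)^2$ and $\mathrm{TV}(\nu_1,\nu_0)\le Cv\alpha$.

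- If $\omega\le n^{-1/2}$, use no outliers. The $\chi^2$-divergence between the two samples is at most $e^{Cb_1^2}-1$, so their total variation distance is at most $1/4$.
- If $\omega>n^{-1/2}$, couple the two source samples optimally, point by point. The expected number of disagreements is at most $Cb_1\omega n\le\omega n/4$. With probability at least $3/4$ there are at most $\omega n$ of them, and an adversary can turn the first sample into the second. With no outliers under the second hypothesis, the observed laws are again within $1/4$ in total variation.

The events $\{|\tilde\theta-\theta_0|<\alpha/2\}$ for the two values of $\theta_0$ are disjoint. Their probabilities under the respective hypotheses therefore sum to at most $5/4$, so one of them is at most $5/8$. ∎

## 5. Conclusions

Non-coplanarity of the centers does not make Gaussian moment registration consistent. Seven random centers do, modulo symmetry and for every scene. They give the optimal dependence on the sample size and the outlier fraction, and the scene enters the bound only through a power of its margin. Six generic centers fail in a large search domain whenever the symmetry group is finite. Polylogarithmically many centers give the optimal dependence on the margin as well.

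We do not know whether the exponent $a$ in Theorem 1 can be lowered to $1$ for a fixed number of centers. Our constants are not optimized. The results do not cover $k$-means centers, and they do not show that a local solver reaches an admissible point. These questions are left for future work.
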